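\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subjectto}{subject\;to}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\ii}{\mathrm{i}}

\title{Recovering the Sources Themselves under Contextual Supervision:\\
Linear, Exponential or Infinite Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual supervision, introduced by Wytock and Kolter, separates an aggregate signal using features in place of labels. Linear independence of the features is enough to recover the mean of each source. We ask when the same data are enough to learn the best rule for recovering the source itself. We answer this for every binary design, allowing each feature to switch on an independent bounded load with an arbitrary unknown distribution. With $T$ readings and a base load that is always on, the minimax regret against $L$-Lipschitz separation rules is of order $\sqrt{L/T}$, $L/\log T$ or $1$. The fast rate holds exactly when the source can be identified from those contexts that activate no feature outside the current one. It is attained by a convex method and needs no assumption on densities or characteristic functions. The main tool is a Bernstein inequality for one factor of a convolution.
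\end{abstract}

\section{Introduction}

We study single-channel source separation under \emph{contextual supervision} \cite{wk}. Only the sum $\bar y=\sum_{i=1}^k y_i$ of $k$ signals is observed, but each signal comes with its own features $X_i\in\R^{T\times n_i}$. The standard example is energy disaggregation, where base consumption depends on the hour and cooling depends on the temperature. For the model $y_i=X_i\theta_i^\star+w_i$ with total noise variance $\sigma^2$, Wytock and Kolter show that least squares recovers $X_i\theta_i^\star$ with mean squared error at most $\sigma^2n_i\rho_i/T$, where $\rho_i=\lambda_{\max}(X_i^TX_i(X^TX)^{-1}_{ii})$.

Their analysis stops at the mean, because the noise prevents exact recovery of $y_i$ in general. Yet the reading can say much more about $y_i$ than the mean does. If the base load is uniform on $[0,1/4]$ and an air conditioner draws either $0$ or $1/2$, then the reading determines both. With labeled data one would learn such a rule by regressing $y_i$ on $\bar y$. It is natural to ask whether context can replace labels for this task too, and whether linear independence is still the right condition.

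We show that linear independence makes the task possible, but may leave it exponentially hard. What makes it easy is a local version of the same condition, which uses only the rows of $X$ whose active features are all active in the context to be separated. Our contributions are 1) a classification of all binary designs by whether the number of readings needed grows linearly with the complexity of the rule, grows exponentially, or is infinite; 2) a convex estimator for the linear case, with a finite-sample bound that holds for all load distributions; and 3) an inequality explaining why this estimator works even though it passes through a severely ill-posed deconvolution.

\section{Related work}

The convex program of \cite{wk} does return estimates of the $y_i$. It divides the residual among the sources according to losses and penalties chosen by the user, as do later frameworks for signal decomposition \cite{meyers}. Our question is how much data it takes to learn the best division. That a full-rank design can identify component distributions from their sums has been noted before, for instance in \cite[Appendix~B]{fishman}. We know of no earlier result that distinguishes among full-rank designs by their rates.

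Estimating one summand from a sum is also the problem of empirical Bayes \cite{robbins}. For Gaussian noise, Tweedie's formula expresses the posterior mean through the law of the sum \cite{efron}, and regret is nearly parametric \cite{jiang} although deconvolution is logarithmic \cite{carroll}. Analogous identities exist for other known noise laws \cite{raphan,torres}. The idea that the posterior mean is easier than the prior comes from this literature. For more general noise, the recent bounds of \cite{vashistha} transfer a deconvolution rate to the denoiser. Such rates depend on the decay and zeros of the characteristic function of the noise, whether it is known \cite{belomestny} or estimated from a separate sample \cite{johannes}. The method of \cite{aurora} avoids these conditions, but needs repeated measurements of each latent value. In our setting no law is known and no value is measured twice. Already for a design with two rows, one containing only noise, Theorem~\ref{thm-upper} gives a minimax optimal regret bound with no such conditions.

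On the analytic side, the closest result is due to Erd\'elyi and Szabados \cite{erdelyi}. For trigonometric polynomials they bound $\|P'Q\|_p$ by $\|PQ\|_p$ times the total degree and a logarithmic factor, and they show that the logarithm is necessary. Lemma~\ref{lem-factor} is an analogue for characteristic functions. It avoids the logarithm by using a larger exponent on the right, which is what makes our rates exact. Its proof adapts a device from nonhomogeneous Calder\'on--Zygmund theory, suppressing the Cauchy kernel where a measure is too dense \cite{ntv}. In the slow case we use moment matching in the manner of \cite{kong}.

\section{Optimization formulation}

Let $X=[X_1\ \cdots\ X_k]\in\{0,1\}^{T\times n}$ be fixed, and let $B_i$ index the columns of $X_i$. When feature $j$ is active it contributes a random load:
\begin{equation}
\label{eq-model}
(y_i)_t=\sum_{j\in B_i}X_{tj}\,\xi_{tj},\qquad \xi_{tj}\sim P_j\ \text{ independently over $t$ and $j$}.
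\end{equation}
Thus $\E y_i=X_i\theta_i^\star$, where $\theta^\star$ lists the means of the $P_j$. When $X_i$ is a one-hot encoding, source $i$ has a separate, arbitrary law at each level of its context.

Let $\U$ be the set of distinct rows of $X$, and let $T_u$ count the occurrences of $u\in\U$. We fix a source $i$ and a context $x\in\U$ in which to recover it. Write $x^{(i)}$ for $x$ with the entries outside $B_i$ set to zero, and exclude the trivial cases $x^{(i)}=0$ and $x^{(i)}=x$. Let $S$ and $I$ be the supports of $x$ and $x^{(i)}$, and let $d=|S|$. The only assumption on $P=(P_j)$ is that each $P_j$ is supported in $[0,1/d]$, so that readings in context $x$ lie in $[0,1]$.

Let $(y,\bar y)$ be the source and the reading in a fresh draw from context $x$. A \emph{separation rule} is a function $f:\R\to[0,1]$, and its risk is $R_P(f)=\E(y-f(\bar y))^2$. Let $\FL$ be the set of $L$-Lipschitz rules, where $L\ge4$ throughout. We define the regret and the minimax regret by
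\begin{equation}
\Reg_P(f)=R_P(f)-\min_{f'\in\FL}R_P(f'),\qquad
\mathcal R=\inf_{\hat f}\,\sup_P\,\E\Reg_P(\hat f).
\end{equation}
Here $\hat f$ is any rule computed from the $T$ readings, Lipschitz or not. If readings lie on a grid of spacing at least $1/L$, then $\FL$ contains the Bayes rule $\E[y\mid\bar y]$. One can therefore think of $L$ as the resolution of the meter.

Our estimator uses only the \emph{subcontexts} of $x$,
\[
\U_x=\{u\in\U: u\le x\text{ entrywise}\},
\]
and applies when there are coefficients with
\begin{equation}
\label{eq-local}
x^{(i)}=\sum_{u\in\U_x}c_u\,u .
\end{equation}
For a binary vector $u$ let $\mu_u$ be the law of $\sum_ju_j\xi_j$. For $u\in\U$ let $\tilde\mu_u$ be the empirical law of the readings with context $u$. For a finite signed measure $\mu$ of compact support, put $(D\mu)(ds)=s\,\mu(ds)$ and
\[
\varphi_\mu(\omega)=\int e^{\ii\omega s}\mu(ds),\qquad
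\|\mu\|_q=\Big(\int|\varphi_\mu|^q\,p_L\,d\omega\Big)^{1/q},\qquad
p_L(\omega)=\frac{L}{\pi(L^2+\omega^2)}.
\]
For each $u\in\U_x$ we first estimate the law of the loads that $u$ lacks, taking $\gamma_u$ to be any solution of
\begin{equation}
\label{eq-deconv}
\begin{split}
\minimize_\gamma\;\;&\|\tilde\mu_u*\gamma-\tilde\mu_x\|_4\\
\subjectto\;\;&\gamma\text{ is a probability measure on }[0,1].
\end{split}
\end{equation}
We then set $\hat N=\sum_{u\in\U_x}c_u\,(D\tilde\mu_u)*\gamma_u$ and let $\hat f$ solve
\begin{equation}
\label{eq-fit}
\minimize_{f\in\FL}\;\;\int f^2\,d\tilde\mu_x-2\int f\,d\hat N .
\end{equation}
Both problems are convex, and both have solutions by compactness. Problem \eqref{eq-fit} is least squares regression of $y$ on $\bar y$, with $\hat N$ standing in for the missing labels.

\section{Theoretical analysis}

Our main result sorts the designs into three cases.

\begin{theorem}
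\label{thm-main}
Suppose $T\ge2$ and $T_u\ge\kappa T$ for every $u\in\U$, where $\kappa>0$. The following hold up to constants depending only on $\U,x,x^{(i)}$ and $\kappa$, with each rate truncated at $1$.
\begin{enumerate}
\item[(a)] If $x^{(i)}\in\spn\U_x$, then $(L/T)^{2/3}\lesssim\mathcal R\lesssim(L/T)^{1/2}$. If in addition some feature is active in every nonzero $u\in\U_x$, then
\[\mathcal R\asymp\sqrt{L/T}.\]
\item[(b)] If $x^{(i)}\in\spn\U$ but $x^{(i)}\notin\spn\U_x$, then
\[\mathcal R\asymp L/\log T.\]
\item[(c)] If $x^{(i)}\notin\spn\U$, then $\mathcal R\asymp1$.
\end{enumerate}
The lower bound $(L/T)^{2/3}$ holds even if every load in the training data is observed.
\end{theorem}

To reach a fixed small regret one therefore needs $\Theta(L)$ readings in case (a), the same order as with full supervision. One needs $e^{\Theta(L)}$ in case (b), and no number suffices in case (c). The extra condition in (a) holds whenever some source has exactly one active feature at all times, as a base load indexed by the hour does. For all such designs the theorem gives the exact rate in both $L$ and $T$.

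The upper bound in (a) follows from a statement with no hidden dependence on the design.

\begin{theorem}
\label{thm-upper}
There is an absolute constant $C$ such that, whenever \eqref{eq-local} holds, the estimator \eqref{eq-deconv}--\eqref{eq-fit} satisfies, for every $P$,
\begin{equation}
\E\Reg_P(\hat f)\le C\sqrt L\sum_{u\in\U_x}|c_u|\,\big(T_u^{-1/2}+T_x^{-1/2}\big).
\end{equation}
\end{theorem}

The distinction between $\spn\U_x$ and $\spn\U$ plays no role in estimating means. If $X$ has full column rank, the means are recovered with squared error $O(1/T)$ in both (a) and (b). The reason it matters here is that adding a load blurs the distribution of the others. If the blurring load is also active in $x$, then the detail it hides during training is hidden at separation time as well, and the best rule cannot use it. This is why $\gamma_u$ can be a poor estimate of $\mu_{x-u}$ without harm. If the blurring load is absent from $x$, it can hide exactly the detail on which the best rule depends.

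\subsection{Proofs}

We first prove an inequality that makes the statement about harmless blurring precise, and deduce Theorem~\ref{thm-upper}. We then treat the three cases of Theorem~\ref{thm-main} in turn. Until the end of the proof of Theorem~\ref{thm-upper}, $C$ denotes absolute constants.

We use three classical facts. Zeros are always counted with multiplicity.
\begin{itemize}
\item \emph{Jensen's inequality.} If $F$ is entire and $Z$ is any collection of its zeros in $|z-z_0|\le r$, then $|F(z_0)|\le\max_{|z-z_0|=r}|F(z)|\prod_{b\in Z}(|z_0-b|/r)$.
\item \emph{Landau's lemma} \cite[\S3.9]{titchmarsh}. If $G$ is entire, $G(0)=1$, and $|G|<e^B$ on $|z|\le r$ with $B>1$, then $|G'(z)/G(z)-\sum_a(z-a)^{-1}|\le CB/r$ for $|z|\le r/4$. The sum is over the zeros with $|a|\le r/2$.
\item \emph{The theorems of Carleson and M.~Riesz} \cite[Chapters II and III]{garnett}. Suppose a finite collection $Z$ in the open upper half-plane has at most $B|J|$ points in every square $J\times(0,|J|]$. Then for $\psi\in L^{4/3}(\R)$, the Cauchy integral $\Psi(z)=\int\psi(\omega)(\omega-z)^{-1}d\omega$ satisfies $\sum_{z\in Z}|\Psi(z)|^{4/3}\le CB\int|\psi|^{4/3}$.
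\end{itemize}
We also fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and is supported in $[-1/2,5/2]$.

\begin{lemma}
\label{lem-factor}
For every probability measure $Q$ and every finite signed measure $\nu$ on $[0,1]$,
\[
\|\nu*DQ\|_2\le C\,\|\nu*Q\|_4 .
\]
\end{lemma}

\begin{proof}
The functions $G=\varphi_Q$ and $F=\varphi_\nu G$ are entire, and $|\varphi_{\nu*DQ}|=|FG'/G|$. We will show that for every $W\ge L$,
\begin{equation}
\label{eq-band}
\frac1W\int_{-W}^W|FG'/G|^2\le C\,(W/L)^{1/2}\,\|\nu*Q\|_4^2 .
\end{equation}
The lemma follows by summation, since $p_L\le C\sum_{r\ge0}2^{-r}W_r^{-1}\mathbf 1_{[-W_r,W_r]}$ for $W_r=2^rL$.

\emph{Step 1: an envelope for $F$.} For real $\omega$ let $M(\omega)=\sup_{z\in\mathbb C}e^{-3|z|}|F(\omega+z)|$. By Fourier inversion, $e^{\ii zs}\chi(s)=\int g_z(\tau)e^{\ii\tau s}d\tau$, and two integrations by parts give
\[
(1+\tau^2)|g_z(\tau)|\le C(1+|z|)^2e^{5|z|/2}\le Ce^{3|z|}.
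\]
Since $\nu*Q$ is supported in $[0,2]$, we have $F(\omega+z)=\int g_z(\tau)F(\omega+\tau)d\tau$. Hence $M\le C\,p_1*|F|$, and so $M^4\le C\,p_1*|F|^4$. Now $p_W\ge1/(2\pi W)$ on $[-W,W]$, and $p_1*p_W=p_{W+1}\le(2W/L)p_L$. Therefore
\begin{equation}
\label{eq-envelope}
\frac1W\int_{-W}^WM^4\le C\,(W/L)\,\|\nu*Q\|_4^4 .
\end{equation}

\emph{Step 2: $F$ is small near clusters of zeros of $G$.} We have $G(0)=1$ and $|G(z)|\le e^{|z|}$. Let $Z$ be the zeros of $G$ in $|z|\le2W$. Jensen's inequality and Landau's lemma, both with radius $4W$, give $|Z|\le6W$ and
\begin{equation}
\label{eq-landau}
\Big|\frac{G'(\omega)}{G(\omega)}-\sum_{a\in Z}\frac1{\omega-a}\Big|\le C\qquad(|\omega|\le W).
\end{equation}
For $a\in Z$ let $r_a$ be the largest $r$ such that the closed disc of radius $r$ about $a$ contains at least $30r$ points of $Z$. This maximum exists and is at least $1/30$. We claim that for real $\omega$,
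\begin{equation}
\label{eq-small}
|F(\omega)|\le M(\omega)\min\{1,\,|\omega-a|/r_a\}.
\end{equation}
Only the case $|\omega-a|\le r_a$ needs proof. The disc of radius $r_a$ about $a$ contains $m\ge30r_a$ points of $Z$, including $a$. All of them are zeros of $F$ within $2r_a$ of $\omega$. Jensen's inequality with center $\omega$ and radius $10r_a$ gives
\[
|F(\omega)|\le M(\omega)\,e^{30r_a}\,5^{-(m-1)}\,\frac{|\omega-a|}{10r_a}
\le M(\omega)\,(e/5)^m\,\frac{|\omega-a|}{2r_a},
\]
which proves \eqref{eq-small}.

\emph{Step 3: moving the zeros off the axis.} Split $Z$ into $Z^+=\{a:\im a\ge0\}$ and $Z^-=\{a:\im a<0\}$. For $a\in Z^\pm$ put $a^*=a\pm\ii r_a$, and let $K^\pm(\omega)=\sum_{a\in Z^\pm}(\omega-a^*)^{-1}$. Since $|\omega-a^*|\le2\max\{|\omega-a|,r_a\}$ and $|\im a^*|\ge r_a$, inequality \eqref{eq-small} gives
\[
|F(\omega)|\,\Big|\frac1{\omega-a}-\frac1{\omega-a^*}\Big|
=\frac{|F(\omega)|\,r_a}{|\omega-a||\omega-a^*|}
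\le\frac{2M(\omega)\,r_a}{|\omega-a^*|^2}
\le2M(\omega)\Big|\im\frac1{\omega-a^*}\Big|.
\]
Within each of $Z^+$ and $Z^-$ these imaginary parts have a common sign. Summing over $a$ and using \eqref{eq-landau}, we get
\begin{equation}
\label{eq-pointwise}
|FG'/G|\le M\,(C+3|K^+|+3|K^-|)\qquad\text{a.e. on }[-W,W].
\end{equation}

\emph{Step 4: the moved zeros are sparse.} Suppose a square $J\times(0,|J|]$ contains some $a^*$. Then $r_a\le|J|$, and every $b\in Z^+$ with $b^*$ in the square lies within $2|J|$ of $a$. By maximality of $r_a$ there are fewer than $60|J|$ such points. H\"older's inequality and the Carleson--Riesz bound then give, for every $\psi\in L^{4/3}(\R)$,
\[
\Big|\int K^+\psi\Big|=\Big|\sum_{a\in Z^+}\Psi(a^*)\Big|
\le|Z|^{1/4}\Big(\sum_{a\in Z^+}|\Psi(a^*)|^{4/3}\Big)^{3/4}
\le CW^{1/4}\|\psi\|_{L^{4/3}} .
\]
By duality $\int|K^+|^4\le CW$, and the same holds for $K^-$ by reflection. Squaring \eqref{eq-pointwise} and applying Cauchy--Schwarz with \eqref{eq-envelope} yields \eqref{eq-band}.
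\end{proof}

The constant in the lemma does not depend on $Q$, so we may apply it when $Q$ is an empirical measure.

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Define the measure $N(\cdot)=\E[y\,\mathbf 1\{\bar y\in\cdot\}]$, so that
\[
R_P(f)=\E y^2+\int f^2\,d\mu_x-2\int f\,dN .
\]
By \eqref{eq-local}, $y=\sum_uc_u\sum_ju_j\xi_j$. Because $u\le x$, the reading $\bar y$ is the sum of $\sum_ju_j\xi_j$ and an independent variable with law $\mu_{x-u}$. Hence $N=\sum_uc_u(D\mu_u)*\mu_{x-u}$, and
\begin{equation}
\label{eq-split}
\hat N-N=\sum_uc_u\Big\{(\gamma_u-\mu_{x-u})*D\tilde\mu_u+(D\tilde\mu_u-D\mu_u)*\mu_{x-u}\Big\}.
\end{equation}
We bound the first term using, in order, Lemma~\ref{lem-factor}, the feasibility of $\mu_{x-u}$ in \eqref{eq-deconv}, and the identity $\mu_x=\mu_u*\mu_{x-u}$:
\[
\begin{split}
\|(\gamma_u-\mu_{x-u})*D\tilde\mu_u\|_2
&\le C\|(\gamma_u-\mu_{x-u})*\tilde\mu_u\|_4
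\le2C\|\tilde\mu_u*\mu_{x-u}-\tilde\mu_x\|_4\\
&\le2C\big(\|\tilde\mu_u-\mu_u\|_4+\|\tilde\mu_x-\mu_x\|_4\big).
\end{split}
\]
The second term in \eqref{eq-split} has norm at most $\|D\tilde\mu_u-D\mu_u\|_2$. At each frequency, the transforms of $\tilde\mu_u-\mu_u$ and $D\tilde\mu_u-D\mu_u$ are averages of $T_u$ independent centered variables bounded by $2$. Their fourth moments are thus at most $C/T_u^2$. Since $p_L$ is a probability density,
\begin{equation}
\label{eq-N}
\E\|\hat N-N\|_2\le C\sum_u|c_u|(T_u^{-1/2}+T_x^{-1/2}),\qquad
\E\|\tilde\mu_x-\mu_x\|_2\le CT_x^{-1/2}.
\end{equation}

Now let $g$ be $2L$-Lipschitz with $|g|\le1$, and let $\Delta$ be a signed measure on $[0,2]$. We have $\int(g\chi)^2+L^{-2}\int((g\chi)')^2\le C$. Plancherel's theorem and Cauchy--Schwarz give
\[
\Big|\int g\,d\Delta\Big|\le C\Big(\int\frac{|\varphi_\Delta(\omega)|^2}{1+\omega^2/L^2}\,d\omega\Big)^{1/2}=C\sqrt{\pi L}\,\|\Delta\|_2 .
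\]
Apply this with $g=f^2$ and $g=f$. Uniformly over $\FL$, the objective in \eqref{eq-fit} is then within $C\sqrt L(\|\tilde\mu_x-\mu_x\|_2+\|\hat N-N\|_2)$ of $R_P(f)-\E y^2$. The regret of $\hat f$ is at most twice this amount. The theorem follows from \eqref{eq-N}, because $x^{(i)}\ne0$ forces $\sum_u|c_u|\ge1$.
\end{proof}

From here on, constants $c,C>0$ may depend on $\U,x,x^{(i)}$ and $\kappa$.

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
The upper bound is Theorem~\ref{thm-upper}. Both lower bounds come from Assouad's method \cite{tsybakov} applied to one family of laws. Choose $j_0,j_1\in S$ with exactly one of them in $I$. Under the extra condition, take $j_0$ to be the feature active in all nonzero subcontexts.

Let $\eta=1/(4d)$, let $a,\delta\in(0,1/2]$, and let $\sigma\in\{\pm1\}^m$. Load $j_0$ and all loads outside $S$ have the law of $\eta B$, where $B$ is a fair Bernoulli variable. Load $j_1$ is $\eta(Z+J/(2m))$, where $J$ is uniform on $\{1,\dots,m\}$ and, given $J=r$, the variable $Z$ takes the values $0,1,2,3$ with probabilities
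\[
\frac{1-\delta}2,\qquad\frac{\delta(1-a\sigma_r)}2,\qquad\frac{\delta(1+a\sigma_r)}2,\qquad\frac{1-\delta}2 .
\]
The other loads in $S$ are zero. The reading in context $x$ determines $Z+B$ and $J$. Given $J=r$ we have:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccccc}
Z+B&0&1&2&3&4\\\hline
\text{probability}&\frac{1-\delta}4&\frac{1-\delta a\sigma_r}4&\frac\delta2&\frac{1+\delta a\sigma_r}4&\frac{1-\delta}4\\
\text{conditional mean of }B&0&\frac{1-\delta}{1-\delta a\sigma_r}&\frac{1-a\sigma_r}2&1-\frac{1-\delta}{1+\delta a\sigma_r}&1
\end{array}
\]
Each entry of the last row changes by at most $a$ when $\sigma_r$ changes sign. Distinct possible readings are at least $\eta/(2m)$ apart, and at least $\eta/2$ apart if they differ in $Z+B$. The Bayes rule $b_\sigma$ is either $\eta\E[B\mid\bar y]$ or $\bar y-\eta\E[B\mid\bar y]$, so its Lipschitz constant is at most $1+\max\{2,2am\}$. If $am\le L/4$, it extends to a member of $\FL$, and then $\Reg(f)=\E(f(\bar y)-b_\sigma(\bar y))^2$.

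The reading $s_r=\eta(2+r/(2m))$ has probability $\delta/(2m)$. The number $b_\sigma(s_r)$ depends only on $\sigma_r$, and its two values are $\eta a$ apart. Suppose that flipping any one sign changes the law of the data by at most $1/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. Then $\E(\hat f(s_r)-b_\sigma(s_r))^2$, averaged over $\sigma$, is at least $(\eta a)^2/8$. Summing over $r$ gives
\begin{equation}
\label{eq-assouad}
\mathcal R\ge\delta\eta^2a^2/16 .
\end{equation}

Flipping one sign changes the law of $(Z,J)$ by at most $8\delta a^2/m$ in $\chi^2$ divergence, which dominates Kullback--Leibler divergence. So even if all loads are observed, we may take
\[
\delta=\tfrac12,\qquad m=\lceil(L^2T)^{1/3}\rceil,\qquad a=\min\Big\{\tfrac12,\sqrt{\tfrac m{8T}},\tfrac L{4m}\Big\}.
\]
Then \eqref{eq-assouad} gives $\mathcal R\ge c\min\{1,(L/T)^{2/3}\}$.

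Under the extra condition, every row that contains $j_1$ also contains $j_0$ or a feature outside $S$. Each reading that depends on $\sigma$ is therefore a copy of $\eta(Z+B+J/(2m))$ plus an independent term whose law is free of $\sigma$. By the table, flipping one sign changes the law of $(Z+B,J)$ by at most $3\delta^2a^2/m$ in $\chi^2$ divergence. We may now take $a=1/2$, $m=\lfloor L/2\rfloor$ and $\delta=\min\{1/2,\sqrt{m/(2T)}\}$. Then \eqref{eq-assouad} gives $\mathcal R\ge c\min\{1,\sqrt{L/T}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
\emph{Upper bound.} Let $w$ be either $x^{(i)}$ or $x-x^{(i)}$, and write $w=\sum_{u\in\U}c_uu$. The Laplace transforms $\Lambda_u(r)=\int e^{-rs}\mu_u(ds)$ satisfy $\log\Lambda_w=\sum_uc_u\log\Lambda_u$. Readings lie in $[0,n]$, so for $r\ge0$ both $\Lambda_u(r)$ and its empirical version $\tilde\Lambda_u(r)$ are at least $e^{-rn}$. The estimate $\hat\Lambda_w=\min\{1,\prod_u\tilde\Lambda_u^{c_u}\}$ therefore satisfies
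\[
\E|\hat\Lambda_w(r)-\Lambda_w(r)|\le Ce^{rn}/\sqrt T.
\]
Let $\hat\mu_w$ be a probability measure on $[0,1]$ minimizing $\sum_{r=1}^m|\int e^{-rs}\hat\mu_w(ds)-\hat\Lambda_w(r)|$.

Let $g$ be $1$-Lipschitz on $[0,1]$ with $g(0)=0$. By Jackson's theorem \cite{devore}, $g$ is uniformly within $C/m$ of a polynomial of degree $m$ in $e^{-s}$. This polynomial is bounded by $C$ on $[1/e,1]$, so its coefficients are at most $C^m$. Taking the supremum over $g$ bounds the Wasserstein distance:
\[
\E\,\mathsf W_1(\hat\mu_w,\mu_w)\le C/m+C^m/\sqrt T\le C'/\log T
\]
for $m=\lceil c\log T\rceil$ with $c$ small. For $f\in\FL$, the loss $(y-f(y+z))^2$ is $4L$-Lipschitz in each of $y,z\in[0,1]$. Minimizing its integral against $\hat\mu_{x^{(i)}}\otimes\hat\mu_{x-x^{(i)}}$ over $\FL$ thus gives expected regret at most $CL/\log T$.

\emph{Lower bound.} Since $x^{(i)}\notin\spn\U_x$, there is an integer vector $v$ supported on $S$ with $v^Tu=0$ for all $u\in\U_x$ and $v_I:=v^Tx^{(i)}\ge1$. Put $V=\max_j|v_j|$ and $q=Vd$. For an even integer $m\ge2$ let $h=1/(4qm)$, and define
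\[
H(z)=\Big(\frac{1+z}2\Big)^m,\qquad
\begin{aligned}
A(z)&=\tfrac12(1+z^m)H(z)+\tfrac12H(-z),\\
B(z)&=\tfrac12(1+z^m)H(z)+\tfrac12z^mH(-z).
\end{aligned}
\]
All three are probability generating functions on $\{0,\dots,2m\}$. Both $A$ and $B$ describe two binomial humps. In $A$ the lower hump is confined to even integers, and in $B$ the upper one is. Under hypothesis $P^\pm$, load $j$ is $h$ times an integer with generating function
\[
A^{V\pm v_j}B^{V\mp v_j}\quad(j\in S),\qquad\qquad H\quad(j\notin S).
\]
All loads lie in $[0,1/d]$.

We first check that the hypotheses are hard to tell apart. A row $u\in\U_x$ has the same reading law under both, since $v^Tu=0$. The generating function of any other row contains a factor $H$, and its two versions differ by at most $2q$ exchanges of $A$ and $B$. Now
\[
H(z)\big(B(z)-A(z)\big)=\tfrac12(z^m-1)\Big(\frac{1-z^2}4\Big)^m,
\]
and the absolute values of the coefficients of this polynomial sum to at most $2^{-m}$. The two laws of the whole data set are therefore within $qT2^{-m}$ in total variation.

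Next we check that the hypotheses call for different rules. Under both, $\bar y/h$ is a sum of $q$ variables of type $A$ and $q$ of type $B$. Let $\alpha(\bar y)$ and $\beta(\bar y)$ be $h$ times the conditional mean of one variable of each type. Then $q(\alpha+\beta)=\bar y$, so the two Bayes rules are
\[
b^\pm=b_0\pm v_I(\alpha-\beta),\qquad b_0(s)=|I|\,s/d .
\]
Let $\psi(s)=\cos(\pi s/h)$, so that $\psi(\bar y)=(-1)^{\bar y/h}$. At $z=-1$ we have $A=B=1/2$ and $z(B'-A')=m/2$. Hence
\[
\E[(\alpha-\beta)\psi]=h\,z(A'B-AB')(AB)^{q-1}\big|_{z=-1}=-c_0,\qquad c_0=\frac{4^{-q}}{4q}.
\]
Let $a=\min\{c_0,(L-1)h/\pi\}$. The functions $b_0\mp a\psi$ are $L$-Lipschitz, and clipping them to $[0,1]$ does not increase their risk. Therefore
\[
\min_{\FL}R_{P^\pm}\le R_{P^\pm}(b_0)-2av_Ic_0+a^2\le R_{P^\pm}(b_0)-ac_0 .
\]
On the other hand, $b_0=(b^++b^-)/2$ minimizes $R_{P^+}+R_{P^-}$ over all functions, because $\bar y$ has the same law under both hypotheses. So every rule $f$ has $\Reg_{P^+}(f)+\Reg_{P^-}(f)\ge2ac_0$.

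Regrets lie in $[-1,1]$, so combining the two steps gives $\mathcal R\ge ac_0-qT2^{-m}$. Note that $a\ge c\min\{1,L/m\}$. Let $m$ be the smallest even integer exceeding $C\log T$, with $C$ large. Then $qT2^{-m}\le ac_0/2$, and $\mathcal R\ge c\min\{1,L/\log T\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(c)]
Choose $v$ with $Xv=0$, $v^Tx^{(i)}\ne0$ and $\max_j|v_j|=1/(2d)$. Under $P^\pm$ let load $j$ be the constant $1/(2d)\pm v_j$. All readings agree under the two hypotheses, while the two constant values of $y$ differ by $2v^Tx^{(i)}$. Under each hypothesis some constant rule has zero risk. Hence $(v^Tx^{(i)})^2\le\mathcal R\le1$.
\end{proof}

\section{Examples}

\textbf{Hour and temperature.} Consider a binned version of the energy model in \cite{wk}. The base load has one feature per hour. Cooling has one feature per temperature bin above $70^\circ$F, and heating has one per bin below $50^\circ$F. A context with cooling active can have only one proper subcontext, namely the same hour at a mild temperature. So cooling at a given hour is separated at rate $\sqrt{L/T}$ if and only if that hour is also observed in mild weather.

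\textbf{A well-conditioned design that is exponentially hard.} Suppose a summer data set contains mild nights, hot nights and hot afternoons in equal numbers. With features (night, afternoon, hot), the rows are
\[
(1,0,0),\qquad(1,0,1),\qquad(0,1,1).
\]
The design has full rank, and $\rho_i=4$ for cooling. Hot nights fall in case (a), where a small regret $\epsilon$ requires $\Theta(L/\epsilon^2)$ readings. Hot afternoons fall in case (b) and require $e^{\Theta(L/\epsilon)}$, although the cooling load has the same law in both contexts. By Theorem~\ref{thm-upper}, $O(L/\epsilon^2)$ mild afternoons together with as many hot ones would suffice instead.

\textbf{No base load.} If $x^{(i)}$ and $x-x^{(i)}$ are both rows, adding one reading from each produces a labeled example. Least squares over the convex class $\FL$ then attains $(L/T)^{2/3}$ by standard bounds \cite[Chapter~5]{koltchinskii}. Thus both exponents in Theorem~\ref{thm-main}(a) occur.

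\section{Conclusion and discussion}

For independent loads and binary features, context can replace labels in recovering the sources themselves. At fixed accuracy it costs only a constant factor in data when the subcontexts identify the source. It costs exponentially more when identification must go through other contexts. The condition can be checked from the features alone, so it can guide data collection.

Some questions remain. For designs in case (a) with no feature common to all nonzero subcontexts, we have determined the dependence of the sample size on $L$, but have only placed the regret exponent between $1/2$ and $2/3$. We have also assumed independence over time and binary features. Serially dependent loads, and features that count active units, are natural next cases.

\end{document}
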